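# Counting and Listing Local Communities in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic network with $n$ nodes and $T$ timestamps has about $T^2/2$ time intervals, and each of them may hold $\Theta(n)$ communities. How many of these are really different? We consider communities in which a random walk mixes, within $\tau$ steps, well before it is likely to leave, and we identify two communities when they consist of nearly the same activity. Let $N$ be the number of active node–time pairs. We prove that the largest possible number of communities is $\Theta(N\log 2\tau)$. The upper bound holds for arbitrary edge weights when escape is slower than mixing by a factor of order $\log^2T$. A constant factor suffices at the price of further logarithms. The lower bound holds for $\tau\le N/4$, even for connected components of unweighted networks.

The proof is an algorithm, STAR, which recovers both the nodes and the period of activity of every such community. It needs a near-linear number of personalized PageRank computations, in place of the $\Theta(nT^2)$ used by exhaustive search.

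## I. Introduction

*If every time interval of a network is allowed its own communities, how long is the list of all of them?* DiTursi, Ghosh and Bogdanov [1] model a temporal community as a node set together with an interval in which that set has low conductance. Their method prunes intervals, hashes the neighborhood of each node at each timestamp, and expands the resulting seeds by random walks. It aims at the best few communities. An analyst who audits a log for coordinated activity may need all of them, and it is not clear that a complete list can be short.

Two difficulties stand in the way. First, no sparse grid of intervals is enough. Suppose that half of a community's activity occurs at time $s$ and half at time $t$, and that its nodes are swamped by other traffic at $s-1$ and $t+1$. Then it can be seen only in $[s,t]$. Second, communities do not grow monotonically. As an interval is extended, a node may leave one community for an almost disjoint one, and may do so repeatedly.

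We handle both difficulties with one potential, the effective resistance between a node and the ground in the electrical network of PageRank. This resistance falls as the interval is extended, and it must fall by a definite amount whenever the node's PageRank vector abandons a community. Many of the earliest active nodes of a community see that community in their PageRank vectors. Random thresholds on their resistances therefore find the time at which it ends. This gives the method *Seed, Threshold And Refine (STAR)*. Our contributions are:

- **A near-linear upper bound.** For communities of mixing time at most $\tau$ and conductance at most $\phi$, the count is $O(N\log2\tau)$ when $\tau\phi\log^2(2T)$ is below a constant. It is $N$ times logarithmic factors when only $\tau\phi$ is below a constant. Here $N$ is at most $nT$ and at most twice the number of interactions.
- **A matching lower bound.** Unweighted networks can have $\Omega(N\log2\tau)$ communities, any two of which barely overlap.
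- **A listing algorithm.** STAR meets the upper bounds with $O(\log 2T)$ PageRank computations per candidate. It is given neither seed nodes nor intervals.

## II. Related work

**Static local communities.** Andersen, Chung and Lang [2] introduced the PageRank push and sweep that we use. Zhu, Lattanzi and Mirrokni [3] showed that a cluster whose internal mixing is fast relative to its conductance is recovered from most of its nodes. Our hypothesis is essentially theirs. Applying such a theorem to every node and interval gives $O(nT^2)$ candidates, as in the exhaustive baseline of [1]. We know of no better published bound for these communities.

**Temporal communities.** The pruning in [1] discards intervals that cannot contain the optimum, but gives no worst-case saving. Lin et al. [4] search around a query node with a time-constrained PageRank. Neither work bounds the number of communities.

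**Enumeration over intervals.** Counting and listing have been studied for span-cores [5], isolated cliques [6] and maximal cliques [7]. Bannister et al. [8] give linear-space structures that count the connected components of a query interval. Components are our case $\phi=0$, in which the second difficulty above disappears.

**Growing graphs.** Monotone electrical potentials are a standard tool for a single sequence of insertions [9]. In particular, a growing graph with polynomially bounded weights passes through only $\tilde O(n)$ spectrally different states [10]. In our problem both ends of the interval move, and we count clusters rather than whole graphs.

**Borrowed tools.** Our thresholds resemble the randomly placed logarithmic levels of weighted minhash [11]. We also use the Rademacher–Menshov chaining argument and standard facts on reversible walks [12], [13]. The lower bound uses the bit-reversal pattern familiar from consistent digital rays [14].

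## III. Problem definition

A dynamic network has nodes $V$, timestamps $1,\dots,T$ and symmetric weights $w_t(u,v)\ge0$, with no loops. An *interaction* is an edge and a timestamp of positive weight, and $M$ is the number of interactions. Put $d_t(u)=\sum_vw_t(u,v)$. A pair $(u,t)$ is *active* if $d_t(u)>0$. Let $N$ be the number of active pairs, and let $\rho$ be the ratio between the largest and smallest positive $d_t(u)$. We write $\log$ for the logarithm to base two.

For an interval $I$, the aggregate graph $G_I$ has weights $w_I=\sum_{t\in I}w_t$ and degrees $d_I$. Its nodes of positive degree form the set $V_I$. We write $\mathrm{vol}_I(C)=\sum_{u\in C}d_I(u)$, and $\mathrm{cut}_I(C)$ for the weight leaving $C$.

**Definition.** Let $\tau\ge1$ be an integer. A pair $K=(C,I)$ with $|C|\ge2$ is a *$(\tau,\phi)$-community* if

1. $\mathrm{cut}_I(C)\le\phi\,\mathrm{vol}_I(C)$, and
2. $G_I[C]$ is connected, and its lazy random walk is within total variation distance $1/4$ of stationarity after $\tau$ steps from any start.

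Adding a few nodes or timestamps to a large community usually gives another one, so near-copies must be identified. Give each active pair $(u,t)$ the mass $d_t(u)$, and define

$$\mathrm{dist}\big((C,I),(C',I')\big)=\frac{\mathrm{mass}\big((C\times I)\,\triangle\,(C'\times I')\big)}{\mathrm{mass}\big((C\times I)\cup(C'\times I')\big)}.$$

This is a weighted Jaccard distance, so it satisfies the triangle inequality. The same nodes in two disjoint periods are at distance $1$. Fix $\delta\in(0,1)$. A family is *$\delta$-separated* if all its pairwise distances exceed $\delta$.

**Problem 1. [All temporal communities]** *How large can a $\delta$-separated family of $(\tau,\phi)$-communities be? Find a short list that approximates every such community.*

The objective in [1] also multiplies conductance by a power of the duration. We impose no such preference, and count communities of all durations together.

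Some bound on $\tau\phi$ is necessary. In a single snapshot of the complete graph, every set of at least two nodes is a $(2,1)$-community, and there are exponentially large separated families. We take $\phi>0$ and treat the following two cases, where $c>0$ depends only on $\delta$.

| Case | Hypothesis | Bound $B$ |
|---|---|---|
| (a) | $\tau\phi\le c/\log^2(2T)$ | $N\log(2\tau)$ |
| (b) | $\tau\phi\le c$ | $N\log(2T)\log(2\tau\rho)$ |

## IV. Methods

We first find seeds that fix the start of a community (Sec. IV-B). We then use resistance to fix its end (Sec. IV-C), and combine the two steps in Sec. IV-D. Omitted proofs are in the Appendix.

### A. Preliminaries

**Parameters.** Set

$$\varepsilon=\frac{\delta}{160},\qquad \gamma=\frac{\phi}{\varepsilon^2},\qquad \ell=\tau\Big\lceil\log\frac{16}{\varepsilon^2}\Big\rceil,\qquad c=\frac{\varepsilon^6}{64\lceil\log(16/\varepsilon^2)\rceil}.$$

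Let $H=1+\lceil\log T\rceil$ in case (a) and $H=1$ in case (b). In both cases,

$$\ell\gamma H^2\le\varepsilon^4/16.\tag{1}$$

**PageRank and resistance.** For an interval $J$, let $L_J$ and $D_J$ be the Laplacian and degree matrix of $G_J$. The matrix $A_J=L_J+\gamma D_J$ is positive definite on $V_J$ and has a nonnegative inverse there. Its quadratic form is

$$\mathcal E_J(f)=\sum_{\{v,v'\}}w_J(v,v')\big(f(v)-f(v')\big)^2+\gamma\sum_vd_J(v)f(v)^2.$$

The *potential* of $u\in V_J$ is $x_{J,u}=A_J^{-1}\mathbf 1_u$, extended by zero. Its *resistance* is $R_J(u)=x_{J,u}(u)$.

A walk in $G_J$ moves along an interaction at its current node, chosen in proportion to weight. The *stopped walk* halts before each step with probability $\gamma/(1+\gamma)$, so it makes $1/\gamma$ steps on average. From $u$, it halts at $v$ with probability $\gamma d_J(v)x_{J,u}(v)$. Splitting this probability among timestamps gives a distribution on active pairs,

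$$\mathrm{pr}_{J,u}(v,t)=\gamma\,d_t(v)\,x_{J,u}(v)\,\mathbf 1[t\in J].$$

By the Markov property, the stopped walk from $v$ visits $u$ with probability $x_{J,u}(v)/R_J(u)$. Since $\mathrm{pr}_{J,u}$ has total mass one,

$$R_J(u)\le\frac1{\gamma d_J(u)},\qquad \sum_vd_J(v)\Pr\nolimits_v[\text{visit }u]=\frac1{\gamma R_J(u)}.\tag{2}$$

A vector $\tilde x\ge0$ on $V_J$ is a *$\xi$-accurate potential* if $A_J\tilde x=\mathbf 1_u-r$ with $0\le r\le\xi d_J$. As $A_J\mathbf 1=\gamma d_J$, this implies

$$0\le x_{J,u}-\tilde x\le\xi/\gamma.\tag{3}$$

**Error.** Let $K=(C,I)$ have volume $k=\mathrm{vol}_I(C)$. Let $\mu_K$ be the distribution that equals $d_t(v)/k$ on $C\times I$. For a nonnegative vector $\nu$ on active pairs, put

$$\mathrm{err}_K(\nu)=\sum_{v,t}\big(\mu_K(v,t)-\nu(v,t)\big)_+.$$

When $\nu$ is a distribution, this is its total variation distance from $\mu_K$.

### B. Seeds among the earliest interactions

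A *seed* is a triple $(u,s,p)$, where $(u,s)$ is active and $p$ is a *pivot* of $s$. The pivot will be the start of the interval.

In case (a), the only pivot of $s$ is $s$ itself. In case (b), its pivots are those of the numbers $2^j\lfloor s/2^j\rfloor$ and $2^j\lceil s/2^j\rceil$, $j\ge0$, that lie in $[1,T]$. The two cases have $N$ and $O(N\log2T)$ seeds, respectively.

**Theorem 1. [Early seeds]** *Let $K=(C,[a,b])$ be a $(\tau,\phi)$-community of volume $k$. There is a set $\mathcal S$ of seeds $(u,s,p)$, each satisfying $p\in[a,b]$, $u\in V_{[p,b]}$ and*

$$\mathrm{err}_K(\mathrm{pr}_{[p,b],u})\le3\varepsilon,$$

*such that*

$$\sum_{(u,s,p)\in\mathcal S}\min\Big\{\ell\gamma d_s(u),\ \frac1{R_{[p,b]}(u)}\Big\}\ \ge\ \frac{\varepsilon^2\gamma k}{8}.$$

The static fact that most nodes are good seeds does not imply this. Deleting a tiny fraction of early interactions can disconnect a community, and their endpoints need not be typical nodes. Moreover, in case (a) each seed is tested in its own graph.

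The proof deletes timestamps from the left until a short random walk begins to notice. The nodes where it notices then have large total electrical conductance. A maximal inequality shows that the nodes that are bad in *any* of the intermediate graphs account for little of it.

### C. Resistance bounds for extending an interval

**Lemma 1. [Drift]** *Let $J\subseteq J'$ and $u\in V_J$. Then $R_{J'}(u)\le R_J(u)$, and for every $K$ of volume $k$,*

$$\mathrm{err}_K(\mathrm{pr}_{J',u})\le\mathrm{err}_K(\mathrm{pr}_{J,u})+\sqrt{\gamma k\,\big(R_J(u)-R_{J'}(u)\big)}.$$

So a seed keeps seeing $K$ until its resistance has fallen by about $1/(\gamma k)$. On a logarithmic scale this range has length about $1/(\gamma kR)$, which may be tiny. By Theorem 1, the lengths for the seeds of one community add up to at least a constant.

It remains to turn a potential into a node set. Given a nonzero potential $\tilde x$ on $V_J$, put $\nu(v,t)=\gamma d_t(v)\tilde x(v)\mathbf 1[t\in J]$. Let $\hat\theta$ be a median of $\tilde x(v)$ under the weights $\nu$. The procedure *Refine* considers the sets $S_\theta=\{v:\tilde x(v)>\theta\}$ for $\hat\theta/4\le\theta\le\hat\theta/2$. It returns $(S,J)$, where $S$ is one of these sets with the smallest cut.

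**Lemma 2. [Refinement]** *If $\tilde x$ is a $\xi$-accurate potential and $\mathrm{err}_K(\nu)\le5\varepsilon$, then*

$$\mathrm{dist}\big(K,(S,J)\big)\le\delta/2\quad\text{and}\quad\mathrm{cut}_J(S)\le8\sqrt\gamma\,\mathrm{vol}_J(S).$$

### D. STAR: Seed, Threshold And Refine

Fix a seed $(u,s,p)$ and a threshold $y>0$. A time $t\in[p,T]$ *passes* if $u\notin V_{[p,t]}$, or if the $\xi$-accurate potential of $u$ computed for $[p,t]$ has $\tilde x(u)\ge y$. By convention, $p-1$ passes and $T+1$ fails. Put $\bar\rho=1$ in case (a) and $\bar\rho=\rho$ in case (b).

**Algorithm 1: STAR**

*Input:* the network, $\tau$, $\phi$, $\delta$, and an accuracy $\xi\ge0$.

For each seed $(u,s,p)$, independently:

1. Draw thresholds from a Poisson process on $\big(0,\ \bar\rho/(\gamma d_s(u))\big]$ with density $16\varepsilon^{-4}\min\{\ell\gamma d_s(u),\,1/y\}$.
2. For each threshold $y$, use binary search to find a time $t$ that passes while $t+1$ fails.
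3. For each such $t$ with $u\in V_{[p,t]}$, apply Refine to the potential for $[p,t]$ and output the result.

**Theorem 2. [Recovery]** *In either case, STAR draws $O_\delta(B)$ thresholds in expectation. Each costs $O(\log2T)$ potential computations and gives at most one output.*

*Let $K$ be any $(\tau,\phi)$-community whose volume $k$ satisfies $\xi k\le\varepsilon^2/2$. With probability at least $1/2$, some output $(S,J)$ is within distance $\delta/2$ of $K$ and has $\mathrm{cut}_J(S)/\mathrm{vol}_J(S)=O_\delta(\sqrt\phi)$.*

**Corollary 3. [Number of communities]** *A $\delta$-separated family of $(\tau,\phi)$-communities has*

- *$O_\delta(N\log2\tau)$ members if $\tau\phi\le c/\log^2(2T)$;*
- *$O_\delta\big(N\log(2T)\log(2\tau\rho)\big)$ members if $\tau\phi\le c$.*

*Proof.* Run STAR with $\xi=0$. An output is within $\delta/2$ of at most one member of the family. Hence the expected number of outputs is at least half the number of members. ∎

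To find all communities at once, fix a maximal $\delta$-separated family and repeat STAR $O_\delta(\log 2B)$ times with $\xi=0$. By a union bound, every member is recovered with probability at least $1-1/B$. Every community is then within $3\delta/2$ of an output.

*Complexity analysis.* Suppose that all positive weights are at least $1$, and that we want the communities of volume at most $k_{\max}$. Take $\xi=\varepsilon^2/(2k_{\max})$ and use the push method of [2]. Starting from $\tilde x=0$, while some residual has $r(v)>\xi d_J(v)$, it increases $\tilde x(v)$ by $r(v)/((1+\gamma)d_J(v))$.

A push keeps $r$ nonnegative and lowers $\|r\|_1$ by at least $\gamma\xi d_J(v)/(1+\gamma)$. The degrees of the pushed nodes therefore sum to $O(k_{\max}/\phi)$. Store each node's interactions in time order with prefix sums, so that no aggregate graph has to be built. The expected running time of STAR is then

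$$O_\delta\Big(\big(M+B\,k_{\max}\,\phi^{-1}\log2T\big)\log2M\Big).$$

## V. Worst-case evaluation

The factor $\log2\tau$ comes from the range of the thresholds, and one might expect a better argument to remove it. It cannot be removed.

**Theorem 4. [Matching lower bound]** *For every $\delta\in(0,1)$, $\tau\ge1$ and $N\ge4\tau$, there is an unweighted network with at most $N$ active pairs that has a $\delta$-separated family of $\Omega_\delta(N\log2\tau)$ $(\tau,0)$-communities.*

These communities have empty cuts, so they qualify for every $\phi$. Thus case (a) is tight up to a factor depending only on $\delta$.

The network is a grid whose columns carry level edges in the first half of the timeline and rising edges in the second half. The length of an interval determines the length of its components, and its position determines their slope. Each of the $\Theta(\log\tau)$ length scales contributes $\Omega(N)$ communities.

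## VI. Conclusions

A dynamic network has quadratically many intervals, but only near-linearly many essentially different well-separated communities. All of them can be found by PageRank computations started at the node–time pairs that [1] hashes, with resistance choosing the end of each interval.

We have not determined whether the extra logarithms in case (b) are necessary, or whether a constant ratio between inner and outer conductance can replace the mixing hypothesis. Our constants are not tuned for practice, and we report no experiments.

## Appendix: Proofs

We use three standard facts.

- **(F1)** If a chain is within $1/4$ of stationarity after $\tau$ steps from every start, it is within $2^{-j}$ after $j\tau$ steps [13, Ch. 4].
- **(F2)** The lazy walk on a cycle of length $n$ has mixing time at most $n^2$ [13, Ch. 5].
- **(F3)** Let $U,Z$ be disjoint node sets of a weighted graph. The effective conductance $\sum_{v\in U}d(v)\Pr_v[\text{reach }Z\text{ before returning to }U]$ equals the minimum of $\sum_{\{v,v'\}}w(v,v')(f(v)-f(v'))^2$ over all $f$ that equal $1$ on $U$ and $0$ on $Z$ [12, Ch. 2].

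### Proof of Theorem 1: Early seeds

Put $I=[a,b]$, and let $\mu=d_I\mathbf 1_C/k$ be the node marginal of $\mu_K$. Let $X$ be the unstopped walk in $G_I$. When it starts from $\mu$, its law at every step is at most $d_I/k$, because $d_I$ is invariant. So a given step leaves $C$ with probability at most $\phi$. It departs from $u$ along timestamp $s$ with probability at most $d_s(u)/k$.

Let $Y$ be the walk in $G_I[C]$, and let $X^J$ be the walk in $G_J$ for $J\subseteq I$. Couple each of them to $X$ by copying the steps of $X$ until it uses an unavailable interaction.

The stationary law of $Y$ is within $\phi\le\varepsilon^2/16$ of $\mu$. Indeed, both dominate the vector of internal degrees divided by $k$, which has mass at least $1-\phi$. Let $\Lambda$ be an independent $\mathrm{Bin}(\ell,1/2)$ variable, so that $Y_\Lambda$ is the lazy walk after $\ell$ steps. By (F1),

$$\text{from any start in }C,\text{ the law of }Y_\Lambda\text{ is within }\varepsilon^2/8\text{ of }\mu.\tag{4}$$

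For $v\in C$, let $e_s(v)$ be the probability that within $\ell$ steps from $v$, the walk $X$ leaves $C$ or uses a timestamp smaller than $s$. Put $e_s=\sum_v\mu(v)e_s(v)$. Then $e_a\le\ell\phi\le\varepsilon^2$ and $e_{b+1}=1$. Choose $z\in[a,b]$ with

$$e_z\le\varepsilon^2<e_{z+1},$$

and set

$$J^*=[z,b],\qquad U=\{v\in C:e_z(v)\le\varepsilon\}.$$

Markov's inequality gives $\mu(U)\ge1-\varepsilon$. Considering only the first step gives $d_{J^*}(v)\ge(1-\varepsilon)d_I(v)>0$ for $v\in U$.

In Steps 1 and 2, $J$ is any interval $[p,b]$ with $a\le p\le z$. Thus $J^*\subseteq J\subseteq I$.

**Step 1: every node of $U$ sees $K$.** We claim that

$$\mathrm{err}_K(\mathrm{pr}_{J,v})\le2\varepsilon\qquad(v\in U).\tag{5}$$

First start the stopped walk in $G_J$ from the measure $\mu'=d_J\mathbf 1_C/k\le\mu$. By the symmetry of $A_J$, the resulting mass at $(v',t)\in C\times J$ is

$$\frac{d_t(v')}k\,\Pr\nolimits_{v'}[\text{halt in }C].$$

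Its shortfall from $\mu_K$ on $C\times J$ is therefore the mass of walks from $\mu'$ that halt outside $C$. This is at most $\mathrm{cut}_J(C)/(\gamma k)\le\varepsilon^2$. The mass of $\mu_K$ outside $C\times J$ is at most $e_z\le\varepsilon^2$. So starting from $\mu'$ gives error at most $2\varepsilon^2$.

Now start from $v\in U$. With probability at least $1-\varepsilon$, the walks $X$, $Y$ and $X^J$ agree for $\ell$ steps. The stopped walk makes at least $\Lambda$ steps with probability at least $1-\ell\gamma$. By (4), its law after $\Lambda$ steps, on that event, falls short of $\mu'$ by at most $\varepsilon+\varepsilon^2/8+\ell\gamma$ in total. It then continues as a fresh stopped walk. The error is therefore at most

$$\varepsilon+\varepsilon^2/8+\ell\gamma+2\varepsilon^2\le2\varepsilon.$$

**Step 2: the early interactions are often used.** Start $X$ from $\mu$. For $u\in C$ and $s\in[a,z]$, let $\beta(u,s)$ be the probability of the following event: $X_0\in U$, one of the first $2\ell$ steps has timestamp at most $z$, and the first such step departs from $u$ with timestamp $s$. These events are disjoint.

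By (4),

$$\mathbb E\big[\mathbf 1[X_0\in U]\,e_{z+1}(Y_\Lambda)\big]\ge\tfrac78(1-\varepsilon)\varepsilon^2.$$

We have $X_\Lambda=Y_\Lambda$ except with probability at most $\ell\phi$. Apply the Markov property of $X$ at time $\Lambda$, and discard the walks that leave $C$ within $2\ell$ steps. This gives

$$\sum_{u,s}\beta(u,s)\ge\tfrac78(1-\varepsilon)\varepsilon^2-3\ell\phi\ge\varepsilon^2/2.\tag{6}$$

A union bound over steps gives $\beta(u,s)\le2\ell d_s(u)/k$.

For a second bound, note that on this event $X$ travels from $U$ to $u$ in fewer than $2\ell$ steps, using only timestamps in $J^*$. So $\beta(u,s)>0$ implies $u\in V_{J^*}$. The walk $X^J$ follows the same path, and its stopped version survives $2\ell$ steps with probability at least $1-2\ell\gamma$, independently of the path. Since $\mu\le d_J/((1-\varepsilon)k)$ on $U$, equation (2) yields

$$\beta(u,s)\le\frac{1}{(1-\varepsilon)(1-2\ell\gamma)}\cdot\frac1{\gamma kR_J(u)}.$$

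Combining the two bounds, whenever $\beta(u,s)>0$,

$$\beta(u,s)\le\frac2{\gamma k}\min\Big\{\ell\gamma d_s(u),\ \frac1{R_J(u)}\Big\}.\tag{7}$$

**Step 3: choice of pivots.** We assign to each $s\in[a,z]$ a pivot $p(s)\in[a,z]$. In case (a), take $p(s)=s$.

In case (b), let $p$ be an element of $[a,z]$ divisible by the largest possible power of two, say $2^j$. It is the only multiple of $2^j$ in $[a,z]$, since one of any two consecutive multiples is divisible by $2^{j+1}$. Hence $|s-p|<2^j$ for every $s\in[a,z]$, so $p$ is a pivot of every such $s$. Take $p(s)=p$.

List the distinct intervals $[p(s),b]$ as $J_0\subset\dots\subset J_{m-1}$. In both cases, $1+\lceil\log m\rceil\le H$.

**Step 4: bad nodes are rarely reached.** Let $g_i(u)$ be the probability that the stopped walk in $G_{J_i}$ from $u$ visits $U$, with $g_i=0$ off $V_{J_i}$. By (5) and the Markov property,

$$\mathrm{err}_K(\mathrm{pr}_{J_i,u})\le2\varepsilon+1-g_i(u).\tag{8}$$

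Let $Z$ be the set of $u\in V_{J^*}$ with $g_i(u)<1-\varepsilon$ for some $i$. It is disjoint from $U$.

The function $g_i$ equals $1$ on $U$, and $A_{J_i}g_i$ vanishes off $U$. Thus every $f$ that equals $1$ on $U$ satisfies

$$\mathcal E_{J_i}(f)=E_i+\mathcal E_{J_i}(f-g_i),\qquad\text{where }E_i=\mathcal E_{J_i}(g_i).$$

Taking $f=\mathbf 1_C$ gives $E_i\le(\phi+\gamma)k\le2\gamma k$. Write $\|f\|^2=\mathcal E_{J^*}(f)$. Taking $f=g_j$ for $j>i$, and using $J^*\subseteq J_i\subseteq J_j$, gives

$$\|g_j-g_i\|^2\le E_j-E_i.\tag{9}$$

For $0\le j<\lceil\log m\rceil$, define pointwise

$$h_j=\max_i\big|g_{(i+1)2^j}-g_{i2^j}\big|,$$

where $i\ge0$ ranges over the indices with $(i+1)2^j<m$. Any functions $f_i$ satisfy $\|\max_i|f_i|\|^2\le\sum_i\|f_i\|^2$, as one checks on each term of $\mathcal E_{J^*}$. So (9) telescopes to $\|h_j\|^2\le2\gamma k$.

Put $f=g_0-\sum_jh_j$. By the binary expansion of $i$, the difference $g_i-g_0$ is a sum of at most one increment from each scale $j$. Hence $f\le g_i$ for all $i$, and

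$$f=1\text{ on }U,\qquad f<1-\varepsilon\text{ on }Z,\qquad\|f\|^2\le2\gamma kH^2.$$

Clip $f$ to $[1-\varepsilon,1]$ and rescale it. By (F3), the effective conductance $\mathcal C$ between $U$ and $Z$ in $G_{J^*}$ is at most $2\gamma kH^2/\varepsilon^2$.

Suppose that $X$ travels from $U$ to $Z$ in fewer than $2\ell$ steps using only timestamps in $J^*$. Consider its last visit to $U$ before it first reaches $Z$. At a given step, $X$ is at $v\in U$ with probability at most $d_I(v)/k$. The next step along a given interaction of $J^*$ is $d_{J^*}(v)/d_I(v)$ times as likely in $G_I$ as in $G_{J^*}$, and later steps are no more likely in $G_I$ than in $G_{J^*}$. Summing over paths, over $v$ and over the time of the last visit,

$$\sum_{u\in Z\cap C}\sum_s\beta(u,s)\le\frac{2\ell\,\mathcal C}k\le\frac{4\ell\gamma H^2}{\varepsilon^2}\le\frac{\varepsilon^2}4,\tag{10}$$

where the last inequality is (1).

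Let $\mathcal S$ consist of the seeds $(u,s,p(s))$ with $\beta(u,s)>0$ and $u\notin Z$. Each has error at most $3\varepsilon$ by (8). By (6) and (10), their values $\beta(u,s)$ sum to at least $\varepsilon^2/4$. Applying (7) with $J=[p(s),b]$ completes the proof. ∎

### Proof of Lemma 1: Drift

Write $x=x_{J,u}$ and $x'=x_{J',u}$, with resistances $R$ and $R'$. Then $\mathcal E_J(x)=R$ and $\mathcal E_{J'}(x')=R'$. The bilinear form of $\mathcal E_J$ on $x$ and $x'$ equals $x'(u)=R'$. Therefore

$$R-R'=\mathcal E_J(x-x')+\big(\mathcal E_{J'}-\mathcal E_J\big)(x').$$

The right side is a sum of nonnegative edge terms and node terms. Keeping only the node terms gives

$$R-R'\ge\sum_{(v,t)\text{ active}}\frac{\big(\mathrm{pr}_{J,u}(v,t)-\mathrm{pr}_{J',u}(v,t)\big)^2}{\gamma d_t(v)}.$$

By Cauchy–Schwarz, the $\ell_1$ distance between the two distributions on the pairs of $K$ is at most $\sqrt{\gamma k(R-R')}$. Only these pairs contribute to $\mathrm{err}_K$. ∎

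### Proof of Lemma 2: Refinement

The total mass of $\nu$ is $\mathbf 1^\top A_J\tilde x\le1$, and it is at least $1-5\varepsilon$. Hence $\|\nu-\mu_K\|_1\le10\varepsilon$.

Put $\theta_0=1/(\gamma k)$. At any pair with $\tilde x(v)\notin[\theta_0/2,3\theta_0/2]$, we have $\nu\le3|\nu-\mu_K|$. These pairs carry $\nu$-mass at most $30\varepsilon$, which is less than half the total. So $\hat\theta\in[\theta_0/2,3\theta_0/2]$, and every level considered lies in $[\theta_0/8,3\theta_0/4]$.

For such a level $\theta$, each pair in $(S_\theta\times J)\triangle(C\times I)$ has $|\nu-\mu_K|\ge d_t(v)/(8k)$. The symmetric difference therefore has mass at most $80\varepsilon k=\delta k/2$. This proves the distance bound, and shows that $k/2\le\mathrm{vol}_J(S_\theta)\le2k$.

Let $h=\hat\theta/4\ge1/(8\gamma k)$ and $f=\min\{h,(\tilde x-h)_+\}$. Since $f$ is a nonnegative, nondecreasing, 1-Lipschitz function of $\tilde x$,

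$$\sum w_J(v,v')\big(f(v)-f(v')\big)^2\le f^\top A_J\tilde x\le f(u)\le h.$$

Every edge on which $f$ varies touches $S_h$. By Cauchy–Schwarz,

$$\int_h^{2h}\mathrm{cut}_J(S_\theta)\,d\theta=\sum w_J(v,v')\,|f(v)-f(v')|\le\sqrt{2kh}.$$

Thus $\mathrm{cut}_J(S)\le\sqrt{2k/h}\le4\sqrt\gamma\,k\le8\sqrt\gamma\,\mathrm{vol}_J(S)$. ∎

### Proof of Theorem 2: Recovery

The expected number of thresholds of one seed is

$$16\varepsilon^{-4}\int_0^{\bar\rho/(\gamma d_s(u))}\min\{\ell\gamma d_s(u),1/y\}\,dy=16\varepsilon^{-4}\big(1+\ln(\ell\bar\rho)\big).$$

Summing over seeds gives $O_\delta(B)$. The binary search keeps a passing left end and a failing right end, so it takes $O(\log2T)$ tests even if passing is not monotone.

Fix $K=(C,[a,b])$ and put $\zeta=\varepsilon^2/(2\gamma k)$. By (3), every computed potential is within $\zeta$ of the exact one and does not exceed it.

Take $(u,s,p)\in\mathcal S$ from Theorem 1, and let $R=R_{[p,b]}(u)$. By (2), $R\le\bar\rho/(\gamma d_s(u))$. In case (a) this holds because $p=s$, and in case (b) because $d_{[p,b]}(u)\ge d_s(u)/\rho$. The distribution $\mathrm{pr}_{[p,b],u}$ gives $K$ mass at least $1-3\varepsilon$. So the node terms of $R=\mathcal E_{[p,b]}(x_{[p,b],u})$ and Cauchy–Schwarz give

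$$R\ge(1-3\varepsilon)^2/(\gamma k)>2\zeta.$$

The range $[R-2\zeta,R-\zeta]$ therefore lies in the domain of this seed's Poisson process. The density there is at least $16\varepsilon^{-4}\min\{\ell\gamma d_s(u),1/R\}$. By Theorem 1, these ranges have total intensity at least

$$16\varepsilon^{-4}\cdot\zeta\cdot\varepsilon^2\gamma k/8=1.$$

With probability at least $1-1/e>1/2$, some seed in $\mathcal S$ draws a threshold $y$ in its range.

For this threshold, every $t'\le b$ passes. Indeed, either $u\notin V_{[p,t']}$, or Lemma 1 shows that the computed value is at least $R_{[p,t']}(u)-\zeta\ge R-\zeta\ge y$. So the binary search returns some $t\ge b$. Since $t$ passes, $R_{[p,t]}(u)\ge y\ge R-2\zeta$, and Lemma 1 gives

$$\mathrm{err}_K(\mathrm{pr}_{[p,t],u})\le3\varepsilon+\sqrt{2\gamma k\zeta}=4\varepsilon.$$

Using the computed potential adds at most $\gamma k\zeta\le\varepsilon$ to the error. Lemma 2 completes the proof. ∎

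### Proof of Theorem 4: Matching lower bound

Fix a power of two $q\ge4$ with $1-1/q>\delta$. Let $m$ be the largest power of two with $m^2\le\tau$. If $m<2q$, then $\tau=O_\delta(1)$, and $\lfloor N/2\rfloor$ disjoint edges suffice. So assume $m\ge2q$, and number timestamps from $0$.

**The network.** The nodes are $(i,j)$ with $0\le i\le m$ and $j\in\mathbb Z_m$. For $0\le i<m$, let $\mathrm{rev}(i)$ be the reversal of the $\log m$ bits of $i$. Column $i$ consists of

- the *level* edges $\{(i,j),(i+1,j)\}$, $j\in\mathbb Z_m$, at time $\mathrm{rev}(i)$;
- the *rising* edges $\{(i,j),(i+1,j+1)\}$, $j\in\mathbb Z_m$, at time $m+\mathrm{rev}(i)$.

Every snapshot is a matching, and there are $4m^2$ active pairs.

**The communities.** Let $r\in\{q,q^2,\dots\}$ with $r\le m/2$, and let $s$ be a multiple of $q$ with $0\le s<r$. Put $\sigma(i)=\lfloor r\cdot\mathrm{rev}(i)/m\rfloor$, which is the reversal of the last $\log r$ bits of $i$. Consider the interval

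$$I_{r,s}=\big[(s+1)m/r,\ \ m+sm/r-1\big].$$

In it, column $i$ has exactly its level edges if $\sigma(i)>s$, exactly its rising edges if $\sigma(i)<s$, and no edges if $\sigma(i)=s$.

The empty columns form one residue class modulo $r$. Between two consecutive empty columns lie $m$ components, each a path on $r$ nodes. The lazy walk on such a path is a projection of the lazy walk on a cycle of length $2(r-1)\le m$. By (F2), each path is a $(\tau,0)$-community.

For each $r$, this gives

$$\frac rq\Big(\frac mr-1\Big)m\ge\frac{m^2}{2q}$$

communities, and there are $\lfloor\log_q(m/2)\rfloor$ values of $r$.

**Separation.** An active pair determines its interaction, so the distance between two of these communities is the Jaccard distance between their edge sets. We show that the Jaccard similarity is at most $1/q$.

For path sizes $r<r'$, it is at most $(r-1)/(r'-1)\le1/q$. Distinct paths with the same $r$ and $s$ are disjoint.

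Now take two paths with the same $r$ and with $s<s'$. In every column that both cross, the second rises whenever the first does. Their height difference, lifted to the integers, is thus nondecreasing and changes by less than $m$. So their shared edges lie in consecutive columns.

The columns with $s\le\sigma(i)<s+q$ form a residue class modulo $r/q$. In these columns $I_{r,s}$ has no rising edges, while $I_{r,s'}$ has only rising edges. The paths therefore share at most $r/q-1$ edges, and their similarity is at most $(r/q-1)/(r-1)\le1/q$.

Finally, take $\lfloor N/(4m^2)\rfloor\ge1$ node-disjoint copies of the network. Together they have at most $N$ active pairs and $\Omega_\delta(N\log2\tau)$ separated communities. ∎
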